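# Best-of-$N$ Evaluation on an Average Budget: The Sharp Cost of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Best-of-$N$ policy that averages $J$ judge scores per candidate has no unbiased evaluation from a fixed matrix of $K\le J$ scores per candidate. We ask what happens when $K$ limits only the *expected* number of scores. Every depth then becomes estimable. For each fixed pool and subset size, the unbiased minimax variance has order $\sigma^2\log(e+J/K)/K$. For two Gaussian candidates it is asymptotic to $\sigma^2\log(J/K)/(\sqrt{2\pi e}\,K)$. The optimal design is built on a rule that keeps scoring while the candidates differ by more than one standard error. Drawing the sample sizes in advance raises the variance to $\sigma^2\log(J/K)\log\log(J/K)/K$. For a population of Gaussian pairs and $B$ expected calls, the minimax mean-squared error over all adaptive designs is asymptotic to $\sigma^2\log\min(J,B)/(\sqrt{2\pi e}\,B)$, and an exactly unbiased design attains it when $J\le B$. The case $J=\infty$ gives the exact first-order cost of estimating a nested expected maximum.

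## 1 Introduction

A Best-of-$N$ (BoN) policy with a noisy judge scores each candidate $J$ times and returns the one with the largest average. Shah and Li (2026) showed that a matrix of $K$ scores per candidate supports unbiased evaluation of this policy exactly when $J<K$. They also described an unbiased design with $NJ+1$ calls, and proposed ranking designs by cost times variance. All of their unbiased designs cost more than running the policy once.

We ask how cheap unbiased evaluation can be on average. The evaluator may stop adaptively and may occasionally request many scores. Expected cost is what matters when a design is repeated over many prompts.

The cost is logarithmic in $J$. For two Gaussian candidates, unbiased evaluation at a fixed variance $V$ requires and can be done with
$$
\Bigl(\sqrt{\tfrac{2}{\pi e}}+o(1)\Bigr)\frac{\sigma^2}{V}\log J
$$
expected calls, whereas the policy itself uses $2J$. Table 1 collects the sharp results.

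| Observation design | Regime | Minimax risk divided by $\sigma^2$ |
|---|---|---|
| Fixed matrix (Shah and Li) | $J=K-1$ | $1/(\pi\sqrt{2K})$ |
| Fixed matrix (Shah and Li) | $J\ge K$ | no unbiased estimator |
| Random sizes drawn in advance | $J/K\to\infty$ | $\log(J/K)\log\log(J/K)/K$ |
| Sequential | $J/K\to\infty$ | $\log(J/K)/(\sqrt{2\pi e}\,K)$ |
| Population, $B$ calls, bias allowed | $\min(J,B)\to\infty$ | $\log\min(J,B)/(\sqrt{2\pi e}\,B)$ |

*Table 1. First-order risks for two Gaussian candidates. The first four rows require unbiasedness and take $K\to\infty$.*

Section 2 defines the designs. Section 3 constructs the estimator. Section 4 gives its risk, the matching lower bounds, and the stopping inequality behind the constant. Section 5 treats populations. The appendices contain the risk proofs.

## 2 Problem setup

Fix a pool of $M$ candidates and a subset size $N$, with $M\ge N\ge2$.

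**Assumption 1 (Score streams).** Calls to candidate $m$ return iid integrable scores with mean $\mu_m$. The streams are independent, and their laws may differ.

The target is that of Shah and Li. Choose $N$ candidates uniformly, select the one with the best average of $J$ fresh scores, and break ties uniformly. Then $\Theta^{(J)}$ is the expected mean of the selected candidate.

**Definition 1 (Design).** A design chooses each call from earlier scores and auxiliary randomness, stops after $\tau$ calls, and reports $T$. It is *preplanned* if the number of calls to each candidate is drawn before any score is seen.

In the Gaussian model, scores are $\mathcal N(\mu_m,\sigma^2)$ with known $\sigma$. Define
$$
\mathcal V(J,K)=\inf\Bigl\{\sup_{\boldsymbol\mu}\operatorname{Var}_{\boldsymbol\mu}T:\ \mathbb E_{\boldsymbol\mu}T=\Theta^{(J)}\text{ and }\mathbb E_{\boldsymbol\mu}\tau\le MK\text{ for all }\boldsymbol\mu\in\mathbb R^M\Bigr\}.
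$$
Let $\mathcal V_{\rm pre}$ be the same infimum over preplanned designs. A *column* contains one score per candidate, and $\bar R_n$ is the vector of means of $n$ columns. Write $\varphi$ for the standard normal density and $\varphi_1=\varphi(1)=1/\sqrt{2\pi e}$.

## 3 The screened estimator

Consider two candidates. At resolution $a$, report their average if they look closer than $a$, and report the larger mean if they look well separated. Refining $a$ changes this report only when the true gap is comparable to $a$. Among many resolutions, only a few therefore need a correction. A short sequential screen decides which corrections to compute, and an exact weight compensates for the screen.

**Merged ranks.** Ascending rank $i$ wins a fraction $w_i=\binom{i-1}{N-1}/\binom MN$ of the subsets. For $x\in\mathbb R^M$, sort the coordinates, join neighbours whose gap is at most $b$, and average the weights within each group. Let $P_b(x)$ be the resulting weighted sum, so that $P_0$ is the subset average of the maximum. Put $\Psi_a=a^{-1}\int_a^{2a}P_b\,db$. Groups have diameter at most $Mb$, so
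$$
|\Psi_a(x)-P_0(\boldsymbol\mu)|\le 2Ma+\|x-\boldsymbol\mu\|_\infty. \tag{1}
$$

**Levels.** Choose integers $1\le u_0\le J$ and $r\ge2$. Put $u_\ell=u_0r^{2\ell}$ and $a_\ell=\sigma\sqrt{2/u_\ell}$. Let $q$ be the least positive integer with $u_q\ge J$. Let $k$ be the least multiple of $r^2$ with $k^3\ge64r^2\log(q+1)$, and put $n_\ell=k^3u_\ell$.

Level $\ell\in\{1,\dots,q\}$ has $k$ blocks of $k^2u_\ell$ columns each. Let $\bar R^{(j)}$ average the cyclic window of $k/r^2$ blocks starting at block $j$. This window has $n_{\ell-1}$ columns. Define
$$
D_\ell=\Psi_{a_\ell}(\bar R_{n_\ell})-\frac1k\sum_{j=1}^k\Psi_{a_{\ell-1}}(\bar R^{(j)}).
$$

**Screening and replay.** A screen is a randomized stopping time $\zeta_\ell$ for a stream of columns. Give each block its own auxiliary randomness. Set $h_j=1$ if the screen, applied to block $j$, has not stopped by the end of that block. Otherwise set $h_j=k^{-4}$.

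Run the screen on block 1, drawing only the columns it reads. With probability $h_1$, draw all remaining columns, replay the screen on the other blocks, and set $Y_\ell=D_\ell/\bar h$, where $\bar h=k^{-1}\sum_jh_j$. Otherwise set $Y_\ell=0$.

**Assembly.** Let $\widehat\Theta$ apply the tie-averaged rank weights from $J$ columns to the means of $J$ further columns. With $n_*=\lceil u_0/k\rceil$, put
$$
Y_0=\Psi_{a_0}(\bar R_{n_0})-P_0(\bar R_{n_*}),\qquad Y_{q+1}=\widehat\Theta-\Psi_{a_q}(\bar R_{n_q}).
$$
These use $n_0$ and $n_q$ columns. For tuning constants $\lambda_\ell>0$, define launch probabilities
$$
p_0=\frac{u_0}{kn_0},\qquad p_\ell=\frac{\lambda_\ell u_0}{q\,u_\ell}\quad(1\le\ell\le q),\qquad p_{q+1}=\frac{u_0}{kn_q}.
$$
All choices below give $p_\ell\le1$. Draw independent $I_\ell\sim\operatorname{Bernoulli}(p_\ell)$, compute $Y_\ell$ only when $I_\ell=1$, and use fresh columns for each term of
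$$
T=P_0(\bar R_{n_*})+\sum_{\ell=0}^{q+1}\frac{I_\ell}{p_\ell}Y_\ell. \tag{2}
$$

**Theorem 1 (Unbiasedness for every screen).** Under Assumption 1, $\mathbb ET=\Theta^{(J)}$, whatever the screens and the value supplied for $\sigma$.

*Proof.* The blocks are iid, and $D_\ell$ and $\bar h$ are invariant under their cyclic shifts. Hence
$$
\mathbb EY_\ell=\mathbb E[h_1D_\ell/\bar h]=\mathbb ED_\ell,\qquad \mathbb EY_\ell^2=\mathbb E[D_\ell^2/\bar h]. \tag{3}
$$
Also $\mathbb ED_\ell=\mathbb E\Psi_{a_\ell}(\bar R_{n_\ell})-\mathbb E\Psi_{a_{\ell-1}}(\bar R_{n_{\ell-1}})$. The expectation of (2) therefore telescopes to $\mathbb E\widehat\Theta$. This equals $\Theta^{(J)}$ because its selection and evaluation columns are independent. ∎

## 4 The cost of depth

**Theorem 2 (Risk for any fixed pool and subset size).** Fix $M\ge N\ge2$. For all integers $J\ge1$ and $K\ge2$, with $\Lambda=\log(e+J/K)$,
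$$
\mathcal V(J,K)\asymp_{M,N}\frac{\sigma^2\Lambda}{K},\qquad
\mathcal V_{\rm pre}(J,K)\asymp_{M,N}\frac{\sigma^2\Lambda\log(1+\Lambda)}{K}.
$$
Designs of the form (2) attain both orders. They keep their budget and variance bounds under all $\sigma^2$-sub-Gaussian score laws.

The upper bounds thus cover bounded, discrete and unequal-variance scores.

### 4.1 Sharp constants for two candidates

**Theorem 3 (Sharp unbiased risk).** Let $M=N=2$. As $K\to\infty$ and $J/K\to\infty$,
$$
\mathcal V(J,K)\sim\frac{\sigma^2\log(J/K)}{\sqrt{2\pi e}\,K},\qquad
\mathcal V_{\rm pre}(J,K)\sim\frac{\sigma^2\log(J/K)\log\log(J/K)}{K}.
$$
Both are attained by designs that are unbiased under Assumption 1.

The first constant comes from the following inequality.

**Proposition 1 (Stopping inequality).** Let $X$ be Brownian motion with drift $\mu$ under $\mathbb P_\mu$. Every randomized stopping time $\zeta$ satisfies
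$$
\int_{\mathbb R}\frac{\mathbb P_\mu(\zeta=\infty)}{|\mu|^3}\,d\mu\le\sqrt{\frac{\pi e}{2}}\ \mathbb E_0\zeta,
$$
and the constant is best possible.

*Proof sketch for Theorem 3.* A gap of size $|\mu|$ requires a correction of that size. To keep the variance bounded, the design must compute it with probability proportional to $\mu^2$. Each logarithmic scale of gaps between $J^{-1/2}$ and $K^{-1/2}$ then contributes equally to the integral in Proposition 1. A tied pool pays for all these scales.

Near-equality holds for the rule that continues while $|X_t|>\sqrt t$, after truncation and random rescaling. A preplanned design cannot abandon a tied pool. It needs about $2\log\log(J/K)/\mu^2$ observations to distinguish drift $\mu$ from noise across all scales. Appendices A–C give the proofs.

## 5 Population evaluation

Now let pools of two Gaussian candidates be iid, with mean pairs drawn from an unknown law $\Pi$ on $[-\sigma,\sigma]^2$. The target is $\mathbb E_\Pi\Theta^{(J)}$. We allow $J=\infty$, with $\Theta^{(\infty)}=\max(\mu_1,\mu_2)$. A design may open new pools and revisit old ones in any order. It must use at most $B$ calls in expectation under every $\Pi$. Let $\mathcal R(J,B)$ be the minimax mean-squared error, with bias allowed.

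**Theorem 4 (Sharp population risk).** As $\min(J,B)\to\infty$,
$$
\mathcal R(J,B)\sim\frac{\sigma^2\log\min(J,B)}{\sqrt{2\pi e}\,B}.
$$
When $J\le B$, an exactly unbiased design attains this risk.

For $J\le B$, unbiasedness therefore has no first-order cost. Per call, the constant is half that of Theorem 3, where $2K$ calls are used. Tied pools are expensive and separated pools produce variance, and a population must divide its mass between them.

At $J=\infty$, the minimax number of calls for estimating $\mathbb E_\Pi\max(\mu_1,\mu_2)$ with root mean-squared error $\varepsilon$ is asymptotic to
$$
\sqrt{\frac2{\pi e}}\ \frac{\sigma^2}{\varepsilon^2}\log\frac\sigma\varepsilon .
$$

## 6 Related work

The target, rank weights, split estimator and use of cyclic averaging come from Shah and Li (2026). We also use their embedding of a pair in a larger pool.

Randomized telescoping sums are due to McLeish (2011) and Rhee and Glynn (2015). Differences that vanish where a function is linear appear in Bujok et al. (2015) and Blanchet and Glynn (2015). For nested maxima, Giles and Goda (2019) obtain cost $O(\varepsilon^{-2}\log^2\varepsilon)$ in general and $O(\varepsilon^{-2})$ under a margin condition. Zhou et al. (2021) obtain unbiased estimators under a similar condition, which excludes the ties that drive our bounds. Giles and Haji-Ali (2019) choose inner sample sizes adaptively. Lee and Valiant (2021) use early stopping and per-coin information bounds for mixtures of coins.

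The closest work to Theorem 4 is a group of recent preprints on optimal rates for adaptive nested estimation (Dewasurendra 2026a,b; arXiv:2612.50848). We have not been able to compare their full statements with ours, and we claim no priority for the order of the population rate. The contribution of Theorem 4 is the exact constant and its unbiased attainment.

The critical role of the boundary $|X_t|=\sqrt t$ for finiteness of expected exit times is classical (Blackwell and Freedman 1964; Breiman 1967; Shepp 1967). Our lower bounds combine a martingale adapted to this boundary with likelihood-ratio mixtures (Barankin 1949; Robbins and Siegmund 1970) and the van Trees argument (Gill and Levit 1995).

## 7 Limitations and conclusion

The budgets hold in expectation. On rare runs the designs use more than $J$ columns, as the fixed-matrix impossibility theorem requires, and their estimates can leave the score range. Unbiasedness needs only Assumption 1, but the cost and variance bounds use a known noise scale. The sharp constants are proved for two Gaussian candidates. They are limits in $\log(J/K)$ or $\log\min(J,B)$, and we make no claim about performance at small depths.

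Within these limits, the cost of depth is determined to first order. An average budget makes it logarithmic, and sequential stopping is necessary to attain the optimal order.

## A Proof of Proposition 1

### A.1 A martingale for the square-root boundary

Define an even function $H\ge0$ by $H=0$ on $[-1,1]$ and
$$
H(z)=(z^2-1)\int_1^z\frac{2(\varphi_1-y\varphi(y))}{(y^2-1)^2\varphi(y)}\,dy,\qquad z>1.
$$
The function $y\varphi(y)$ is maximal at $y=1$, so the integrand is nonnegative and its singularity is removable. Thus $H$ is $C^1$ with locally Lipschitz derivative. Differentiation, using $(y\varphi)'=(1-y^2)\varphi$, gives
$$
\tfrac12H''-\tfrac z2H'+H=\mathbf 1\{|z|>1\},\qquad z\ne\pm1. \tag{4}
$$
For $A\ge1$ put
$$
G_A(z)=\int_{|v|\ge A}|v|^{-3}e^{vz-v^2/2}\,dv=\frac1{\varphi(z)}\int_{|v|\ge A}|v|^{-3}\varphi(v-z)\,dv.
$$
The last expression, together with l'Hôpital's rule for $H$, shows that as $|z|\to\infty$,
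$$
\frac{H(z)}{2\varphi_1}\sim G_A(z)\sim\frac1{|z|^3\varphi(z)},\qquad H'(z)\varphi(z)\to0. \tag{5}
$$
Integrating (4) against $\varphi$ now gives $\mathbb EH(Z)=\mathbb P(|Z|>1)$ for standard normal $Z$.

Let $W_t=tH(X_t/\sqrt t)$ and $W_0=0$. Under $\mathbb P_0$,
$$
W_t-\int_0^t\mathbf 1\{|X_s|>\sqrt s\}\,ds\quad\text{is a martingale.} \tag{6}
$$
Indeed, Itô's formula and (4) make it a local martingale on each interval $[\delta,t]$ with $\delta>0$. It is bounded below there, hence a supermartingale. Its mean is identically zero, so it is a martingale. It tends to zero in $L^1$, and hence almost surely, as $t\downarrow0$.

For an event $E$ determined by time $t$, a change of measure gives
$$
\int_{|\mu|\ge A/\sqrt t}|\mu|^{-3}\,\mathbb P_\mu(E)\,d\mu=\mathbb E_0\bigl[tG_A(X_t/\sqrt t);E\bigr]. \tag{7}
$$
Suppose $\mathbb E_0\zeta<\infty$, and take $E=\{\zeta>t\}$ and $A=1$. By (5), $G_1\le(1+\epsilon)H/(2\varphi_1)+C_\epsilon$. By (6), the right side of (7) is at most
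$$
(1+\epsilon)\frac{\mathbb E_0\zeta}{2\varphi_1}+C_\epsilon\,t\,\mathbb P_0(\zeta>t).
$$
Let $t\to\infty$ and then $\epsilon\to0$. Since $1/(2\varphi_1)=\sqrt{\pi e/2}$, this proves the inequality.

### A.2 Sharpness

Let $\rho=\inf\{t\ge1:|X_t|\le\sqrt t\}$ and $c(t)=\mathbb E_0[\rho\wedge t]$. We first show that
$$
c(t)\to\infty,\qquad t\,\mathbb P_0(\rho>t)\le2. \tag{8}
$$
If $\mathbb E_0\rho$ were finite, Wald's identity would give $\mathbb E_0X_\rho^2=\mathbb E_0\rho$. This is impossible because $X_\rho^2\le\rho$, with strict inequality when $|X_1|<1$.

For the second claim, let $t\ge1$ and $E^+=\{X_s>\sqrt s\text{ for }1\le s\le t\}$. Optional stopping and symmetry give $\mathbb E_0[X_t^2-t;E^+]=\mathbb E[Z^2-1;Z>1]=\varphi_1$. Both $\mathbf 1_{E^+}$ and $(X_t^2-t)\mathbf 1\{X_t>\sqrt t\}$ increase with the path. Increasing functions of independent increments are positively correlated (Harris's inequality). Hence $\varphi_1\ge t\varphi_1\mathbb P_0(E^+)$, which proves (8).

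Fix $\epsilon>0$ and choose $A$ with $\mathbb P_0(\sup_{s\ge1}|X_s|/s\ge A-1)\le\epsilon$. For a horizon $t_0>1$, let $\zeta'=\rho$ on $\{\rho\le t_0\}$. Otherwise let $\zeta'=t_0+\rho'$, where
$$
\rho'=\inf\{t\ge t_0:|X_{t_0+t}-X_{t_0}|\le t/\sqrt{t_0}\}.
$$

If $|\mu|\le1/(2\sqrt{t_0})$, then $\mathbb P_\mu(\rho'>st_0)\le2e^{-s/8}$ for $s\ge1$. Thus $\zeta'$ has bounded second moment near $\mu=0$. The law of the path on $[0,t_0]$ is continuous in $\mu$ in total variation, so (8) gives
$$
\limsup_{\mu\to0}\mathbb E_\mu\zeta'\le c(t_0)+34, \tag{9}
$$
and the same bound holds at $\mu=0$.

If $|\mu|\ge A/\sqrt{t_0}$, then $\mathbb P_\mu(\rho'=\infty)\ge1-\epsilon$. Since $W_\rho=0$, (6) gives $\mathbb E_0[W_{t_0};\rho>t_0]\ge c(t_0)-1$. By (5), $H\le2\varphi_1(1+\epsilon)G_A+C$ with $C$ independent of $t_0$. Equations (7) and (8) therefore yield
$$
\int|\mu|^{-3}\,\mathbb P_\mu(\zeta'=\infty)\,d\mu\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{c(t_0)-1-2C}{2\varphi_1}. \tag{10}
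$$
Letting $t_0\to\infty$ and then $\epsilon\to0$ proves sharpness. ∎

### A.3 The optimal screen

**Lemma 1.** For each $\epsilon>0$ there are an integer $r\ge2$, constants $\kappa,\Gamma>0$, and a randomized stopping time $\zeta$ such that, with $\gamma=4\varphi_1\kappa\log r$:

1. $\mathbb P_\mu(\zeta=\infty)\ge\kappa\mu^2$ for $1/2\le|\mu|\le3r$.
2. $\mathbb E_\mu\zeta\le(1+\epsilon)\gamma$ for $|\mu|\le1/\Gamma$, and $\mathbb E_\mu\zeta\le\epsilon\gamma$ for $|\mu|\ge\Gamma$.
3. $\mathbb E_\mu\zeta^2$ is bounded on the two ranges in item 2.

*Proof.* Let $\zeta''=\zeta'\wedge\inf\{t:|X_t|\ge b(1+t)\}$ and $\beta(\mu)=\mathbb P_\mu(\zeta''=\infty)$. As $b\to\infty$, $\beta(\mu)$ increases to $\mathbb P_\mu(\zeta'=\infty)$. By (9), (10) and symmetry, we can fix the parameters of $\zeta'$, then $b$ and some $\Gamma_0>1$, so that
$$
I:=\int_{1/\Gamma_0}^{\Gamma_0}v^{-3}\beta(v)\,dv>0,\qquad \limsup_{\mu\to0}\mathbb E_\mu\zeta''\le(1+\epsilon/2)\,4\varphi_1I.
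$$
For $|\mu|>b$, the time $\zeta''$ is at most the passage time to level $b$ of a Brownian motion with drift $|\mu|-b$. Its second moment therefore tends to zero as $|\mu|\to\infty$.

Draw $\alpha$ with density $\alpha/C_0$ on $[1/(2\Gamma_0),3r\Gamma_0]$, where $C_0$ normalizes. Apply $\zeta''$ to $t\mapsto\alpha X_{t/\alpha^2}$, which has drift $\mu/\alpha$, and put $\zeta=\zeta''/\alpha^2$. For $1/2\le|\mu|\le3r$, the substitution $v=|\mu|/\alpha$ gives
$$
\mathbb P_\mu(\zeta=\infty)=C_0^{-1}\int\alpha\,\beta(\mu/\alpha)\,d\alpha\ge\kappa\mu^2,\qquad\kappa=I/C_0.
$$
Moreover,
$$
\limsup_{\mu\to0}\mathbb E_\mu\zeta\le(1+\epsilon/2)\,4\varphi_1\kappa\log(6r\Gamma_0^2),
$$
and $\mathbb E_\mu\zeta^2\to0$ as $|\mu|\to\infty$. Choose $r$ large, and then $\Gamma$ large. ∎

## B Lower bounds in Theorems 2–4

Take $\sigma=1$ and mean pairs $(\mu,-\mu)$. After changing the sign of the second candidate's scores, every call returns $\mathcal N(\mu,1)$. Let $X_t$ be the sum of the first $t$ calls. The likelihood ratio against $\mu=0$ and the target are
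$$
\mathcal L_\mu(t)=e^{\mu X_t-\mu^2t/2},\qquad\theta_J(\mu)=|\mu|\operatorname{erf}(\sqrt J|\mu|).
$$

### B.1 An information bound

Fix $\eta\in(0,1)$. For $0<\mu_-<\mu_+$, put $L=\log(\mu_+^2/\mu_-^2)$, and let $s(\mu)$ be $L^{-1}\log(\mu^2/\mu_-^2)$ clipped to $[0,1]$. We use two pairs of functions on $[0,1]$:
$$
\text{(I)}\ \ F(s)=\eta+(1-\eta)s,\ \ g=1;\qquad\quad
\text{(II)}\ \ F(s)=\sqrt{\eta^2+(1-\eta^2)s},\ \ g=F.
$$
Let $\nu$ be the probability law with mass $\eta$ at zero and density $F'(s(\mu))/(L|\mu|)$ on $\mu_-\le|\mu|\le\mu_+$. On its support, put $S(\mu)=g(s(\mu))/|\mu|$ for $\mu\ne0$, and choose $S(0)$ so that $\int S\,d\nu=0$. Then $|S|\le1/(\eta\mu_-)$. If $J\mu_-^2\ge1$, then as $L\to\infty$,
$$
\int S\theta_J\,d\nu\to\int_0^1gF'\,ds=
\begin{cases}1-\eta&\text{in case I},\\(1-\eta^2)/2&\text{in case II}.\end{cases} \tag{11}
$$
Define
$$
Q_t=\int\mathcal L_\mu(t)\,d\nu,\qquad U_t=\int S\mathcal L_\mu(t)\,d\nu,\qquad\mathcal I(\tau)=\mathbb E_0[U_\tau^2/Q_\tau].
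$$

**Lemma 2.** As $L\to\infty$, uniformly in $\mu_-$ and in randomized stopping times with $\mathbb E_\nu\tau<\infty$:

- (a) In case I, $\mathcal I(\tau)\le(1+o(1))\max(\mathbb E_0\tau,\mathbb E_\nu\tau)/(2\varphi_1L)$.
- (b) In case I, if $\tau$ is independent of the scores, $\mathcal I(\tau)\le(1+o(1))\,\mathbb E\tau/(2L\log L)$.
- (c) In case II, $\mathcal I(\tau)\le(1+o(1))\,\mathbb E_\nu\tau/(4\varphi_1L)$.

*Proof.* Constants may depend on $\eta$. We have $Q_t\ge\eta$ and $U_0=0$. For $t\ge1$, write $z=X_t/\sqrt t$ and $v=\mu\sqrt t$. Split
$$
U_t=\int_{\mu\ne0}S(\mathcal L_\mu-1)\,d\nu=U'+U''+U''',
$$
where $U'$ and $U''$ integrate $S\mathcal L_\mu$ over $1\le|v|\le L$ and over $|v|>L$, respectively.

Away from zero, the measure $S\,d\nu$ is symmetric and at most $C\sqrt t\,dv/(Lv^2)$. For $|v|\le1$ we have $|\cosh(vz)e^{-v^2/2}-1|\le v^2\cosh z$. Hence $|U'''|\le C\sqrt t\cosh(z)/L$. Since $\mathcal L_\mu\le e^{z^2/2}$, it follows that
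$$
U_t^2/Q_t\le Cte^{z^2}/L^2. \tag{12}
$$

On $|v|>L$ we have $S\le\sqrt t/L$, so $U''\le\sqrt t\,Q_t/L$. The function $b=g^2F'$ is positive, Lipschitz and nondecreasing. Put $b_t=b(s(t^{-1/2}))$. On the range of $U'$, the values $s(\mu)$ and $s(t^{-1/2})$ differ by at most $2\log L/L$. Cauchy–Schwarz therefore gives
$$
U'^2\le Q_t\int_{1\le|v|\le L}S^2\mathcal L_\mu\,d\nu\le(1+o(1))\,Q_t\,t\,b_t\,G_1(z)/L.
$$
By (5), $\cosh^2z=o(G_1(z))$. For each $\epsilon>0$ there is thus a $z_0$ such that, for all large $L$ and $|z|\ge z_0$,
$$
\frac{U_t^2}{Q_t}\le\frac{(1+\epsilon)\,t\,b_t}{L|z|^3\varphi(z)}+\frac{C_\epsilon\,t\,Q_t}{L^2}. \tag{13}
$$

Enlarge $z_0$ if necessary. Use (12) below $z_0$, and use (13) and (5) above it. Since $\eta\,\mathbb E_0\tau\le\mathbb E_0[\tau Q_\tau]=\mathbb E_\nu\tau$,
$$
\mathcal I(\tau)\le\frac{1+2\epsilon}{2\varphi_1L}\,\mathbb E_0[b_\tau W_\tau]+\frac{C_\epsilon}{L^2}\,\mathbb E_\nu\tau.
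$$
Equation (6) gives $\mathbb E_0[W_{t+1}\mid X_1,\dots,X_t]\le W_t+1$. Since $b_t$ is nonincreasing in $t$, Fatou's lemma gives $\mathbb E_0[b_\tau W_\tau]\le\sum_{t\ge1}b_t\,\mathbb P_0(\tau\ge t)$. In case I, $b_t\le1$, which proves (a).

In case II, $b\le F/2$. Restricting the integral defining $Q_t$ to $|v|\le1/L$ and using symmetry gives $Q_t\ge(1-o(1))F(s(t^{-1/2}))$. Hence
$$
\sum_tb_t\,\mathbb P_0(\tau\ge t)\le\frac{1+o(1)}2\sum_t\mathbb E_0[Q_t;\tau\ge t]=\frac{1+o(1)}2\,\mathbb E_\nu\tau,
$$
which proves (c).

For (b), condition on $\tau=t$, so that $z$ is standard normal. Split at $z_1=\sqrt{2(1-\epsilon)\log L}$. By (12), the region $|z|\le z_1$ contributes $O(tz_1L^{-1-\epsilon})$. By (13), the rest contributes at most $(1+\epsilon)t/(Lz_1^2)+C_\epsilon t/L^2$. Let $L\to\infty$ and then $\epsilon\to0$. ∎

### B.2 One pool

Let a design for a pair be unbiased, with variance at most $V$ and $\mathbb E\tau\le2K$. Use case I with $\mu_-=J^{-1/2}$ and $\mu_+=K^{-1/2}$, so that $L=\log(J/K)$. The design stops almost surely under every $\mu$, so $\mathbb E_\mu T=\mathbb E_0[T\mathcal L_\mu(\tau)]$. Fubini and Cauchy–Schwarz give
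$$
\Bigl(\int S\theta_J\,d\nu\Bigr)^2=(\mathbb E_0[TU_\tau])^2\le\mathbb E_0[T^2Q_\tau]\,\mathcal I(\tau)\le(V+1/K)\,\mathcal I(\tau). \tag{14}
$$
Apply (11) and Lemma 2(a), and then let $\eta\to0$. This gives $V\ge(1-o(1))\varphi_1L/K$. For preplanned designs, Lemma 2(b) gives $V\ge(1-o(1))L\log L/K$. These are the lower bounds in Theorem 3.

For general $M,N$, take means $(\mu,-\mu,-y,\dots,-y)$. Calls to the last $M-2$ candidates are auxiliary randomness. Subtract from $T$ the target at $\mu=0$. As $y\to\infty$, the centered target tends to
$$
\frac{N(N-1)}{M(M-1)}\,\theta_J(\mu),
$$
uniformly for bounded $\mu$. Indeed, a candidate at $-y$ beats either of the first two with probability $O(e^{-cy^2})$, and the subsets containing exactly one of the first two contribute $\mu$ and $-\mu$ equally often. Applying the argument for (14) and letting $y\to\infty$ gives both lower bounds in Theorem 2 once $J/K$ exceeds a constant.

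For bounded $J/K$, compare all means equal to $0$ with all means equal to $(MK)^{-1/2}$. The targets differ by $(MK)^{-1/2}$. By Wald's identity, the Kullback–Leibler divergence between transcripts is at most $1/2$. Le Cam's two-point bound gives risk at least $c/(MK)$. ∎

### B.3 A population

Put $n=\min(J,B)$. Use case II with $\mu_+=1$ and $\mu_-=\log n/\sqrt n$, so that $L\sim\log n$. Consider the populations
$$
\nu_\xi=(1+\xi S)\nu,\qquad|\xi|\le\xi_0=\epsilon\eta\mu_-,
$$
for which $|\xi S|\le\epsilon$. The target $\theta(\xi)$ is affine in $\xi$, with slope $\theta'=\int S\theta_J\,d\nu$.

Let $\tau_i$ count the calls to pool $i$, and let $U^i,Q^i$ be that pool's values of $U,Q$. The transcript has likelihood $\prod_i(1+\xi U^i/Q^i)$ relative to $\xi=0$, and only finitely many factors differ from one. Its logarithmic derivative is $\sum_iA_i$, where $A_i=U^i/(Q^i+\xi U^i)$.

At each stage, $A_i$ is the posterior mean of $S/(1+\xi S)$ for pool $i$. It is a bounded martingale that starts at zero and moves only when that pool is called. These martingales are orthogonal, so the Fisher information is at most $\sum_i\mathbb E_\xi A_i^2$.

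Treat all other pools as auxiliary randomness. Then $\tau_i$ is a randomized stopping time for pool $i$, and Lemma 2(c) gives
$$
\mathbb E_\xi A_i^2\le\frac{\mathcal I(\tau_i)}{1-\epsilon}\le\frac{(1+o(1))\,\mathbb E_\xi\tau_i}{(1-\epsilon)^2\,4\varphi_1L}.
$$
The information is therefore at most $I_*=(1+o(1))B/[(1-\epsilon)^24\varphi_1L]$.

Give $\xi$ the density $p(\xi)=\xi_0^{-1}\cos^2(\pi\xi/2\xi_0)$. Its information is $\pi^2/\xi_0^2=O(n/\log^2n)=o(I_*)$. For any $T$ with finite Bayes risk, integration by parts in $\xi$ gives
$$
\theta'=\mathbb E\Bigl[(T-\theta(\xi))\Bigl(\frac{p'}p+\sum_iA_i\Bigr)\Bigr]\le\|T-\theta(\xi)\|_2\bigl(\pi/\xi_0+\sqrt{I_*}\bigr).
$$
By (11), the Bayes risk is at least $(1-o(1))(1-\epsilon)^2(1-\eta^2)^2\varphi_1L/B$. Let $\epsilon,\eta\to0$. ∎

## C Upper bounds in Theorems 2–4

Rescale so that $\sigma^2=1/2$. Then $a_\ell=u_\ell^{-1/2}$, and a difference of two Gaussian scores has variance one. Constants may depend on $M$, $r$ and the screen. Note that $k^3=O(\log(q+1))$, and that $k\to\infty$ as $q\to\infty$.

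### C.1 Cost and variance

Assume sub-Gaussian scores.

**End terms.** The base term and terms $0$ and $q+1$ of (2) use at most $\lceil u_0/k\rceil+2u_0/k$ columns in expectation. If $x$ and $x'$ are the selection and evaluation means in $\widehat\Theta$, then $|\widehat\Theta-P_0(x)|\le\|x-x'\|_\infty$. With (1), this gives $\mathbb EY_{q+1}^2\le C/J$ and $\mathbb EY_0^2\le Ck/u_0$. These three terms have total variance at most $Ck^5/u_0$.

**Cost of a level.** A launched level uses at most $k^3u_\ell$ columns. If $\mathbb E(\zeta_\ell/u_\ell)^2\le C$, then $\mathbb Eh_1\le(C+1)k^{-4}$, so its expected number of columns is at most
$$
\mathbb E\zeta_\ell+O(u_\ell/k). \tag{15}
$$

**Variance of a level.** By (1), $\|D_\ell\|_4\le Ca_\ell$. Call level $\ell$ *active* if some gap between adjacent sorted means lies in $[a_\ell/2,3ra_\ell]$. There are $O(M)$ active levels.

At an inactive level, suppose that all $k+1$ mean vectors in $D_\ell$ lie within $a_\ell/4$ of $\boldsymbol\mu$ in every coordinate. Every threshold in $[a_\ell,2ra_\ell]$ then produces the same ordered groups for all of them. All terms evaluate one linear form, and $D_\ell=0$ because the window means average to $\bar R_{n_\ell}$. The exceptional event has probability at most $2M(k+1)e^{-k^3/(16r^2)}\le Ckq^{-4}$. Cauchy–Schwarz, (3) and $\bar h\ge k^{-4}$ give $u_\ell\mathbb EY_\ell^2\le Ck^5q^{-2}$.

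At an active level, suppose that $\beta_\ell=\mathbb P(\zeta_\ell=\infty)$ is bounded below by a positive constant. Hoeffding's inequality gives $\bar h\ge(1-k^{-1/4})\beta_\ell$ outside an event of probability $e^{-2\beta_\ell^2\sqrt k}$. On that event, use $\bar h\ge k^{-4}$ and the fourth-moment bound. Summing over levels yields
$$
\operatorname{Var}T\le\frac q{u_0}\sum_{\ell\text{ active}}\frac1{\lambda_\ell}\Bigl(\frac{u_\ell\mathbb ED_\ell^2}{\beta_\ell}+\delta_k\Bigr)+\frac{Ck^5}{u_0\min(1,\min_\ell\lambda_\ell)}, \tag{16}
$$
where $\delta_k$ is bounded and tends to zero as $k\to\infty$, uniformly over the score laws.

### C.2 Any fixed pool

Take $r=2$. The screen inspects the running means after $jC_1u_\ell$ columns, for $j=1,2,\dots$. It stops when no adjacent gap lies in $[a_\ell/4,4ra_\ell]$. At inspection $j$, all adjacent gaps are within $a_\ell/8$ of the true ones, except with probability $2Me^{-jC_1/256}$.

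For a large integer $C_1$, every active level therefore has $\beta_\ell\ge1/2$. Also $\mathbb E(\zeta_\ell/u_\ell)^2\le C$ unless a true adjacent gap lies in $[a_\ell/8,5ra_\ell]$, which happens at $O(M)$ levels.

With $\lambda_\ell=\lambda$, the levels use at most $C\lambda u_0(q+k^3)/q$ expected columns. Choose the constant $\lambda$ so that this is at most $u_0/2$. The whole design then uses at most $2u_0$ expected columns, and (16) gives variance $O(q/u_0)$.

For a preplanned design, take $\zeta_\ell=\infty$ and $\lambda=1/(2k^3)$. The same cost bound holds, and the variance is $O(q\log(q+1)/u_0)$.

In both cases, set $u_0=\min(J,\lfloor K/2\rfloor)$ and average $\lfloor K/(2u_0)\rfloor$ independent copies. Since $q=O(\Lambda)$, Theorem 2 follows. ∎

### C.3 The sequential constant

Consider a Gaussian pair with gap $d=\mu_1-\mu_2$. Put $L=\log(J/u_0)$, and let $s(d)$ be $L^{-1}\log(Jd^2)$ clipped to $[0,1]$.

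**Lemma 3.** Fix $\epsilon>0$ and a continuous function $\omega:[0,1]\to(0,\infty)$. For all large $u_0$ and $L$, a design of the form (2) satisfies, at every mean pair,
$$
\mathbb E\tau\le2u_0\Bigl(\int_{s(d)}^1\omega+\epsilon\Bigr),\qquad
\operatorname{Var}T\le\frac{\varphi_1\sigma^2L}{u_0}\Bigl(\frac1{\omega(s(d))}+\epsilon\Bigr).
$$

*Proof.* Apply Lemma 1 with tolerance $\epsilon'=\epsilon/(2\|\omega\|_\infty)$. At level $\ell$, interpolate the partial sums of the score differences by independent Brownian bridges. Divide time by $u_\ell$ and multiply space by $a_\ell$. This produces a Brownian motion with drift $d/a_\ell$. Apply $\zeta$ to it, reading $\lceil u_\ell\zeta\rceil$ columns. The rule is defined for arbitrary scores, so Theorem 1 applies. Set $\lambda_\ell=\omega(1-\ell/q)/\gamma$.

We have $q\sim L/(2\log r)$ and $s(a_\ell)=1-\ell/q+O(1/q)$. By (15), the expected number of columns in a launched level, divided by $u_\ell$, is at most

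- $(1+\epsilon')\gamma+o(1)$ when $|d|\le a_\ell/\Gamma$;
- $\epsilon'\gamma+o(1)$ when $|d|\ge\Gamma a_\ell$;
- $k^3=o(q)$ at the $O(1)$ remaining levels.

Multiplying by $p_\ell u_\ell$ and summing gives a Riemann sum. The end terms use $o(u_0)$ columns, so the cost bound follows.

For a pair,
$$
\Psi_a(x)=\tfrac12(x_1+x_2)+\tfrac12|x_1-x_2|\,\chi(|x_1-x_2|/a),\qquad\chi(v)=\min\{1,(v-1)_+\}.
$$
The linear part cancels in $D_\ell$, and the remaining part is Lipschitz uniformly in $a$. Hence
$$
\bigl\|D_\ell-\tfrac12|d|\Delta_\ell\bigr\|_2=o(a_\ell),\qquad\Delta_\ell=\chi(|d|/a_\ell)-\chi(|d|/a_{\ell-1}), \tag{17}
$$
where $\Delta_\ell\ge0$ and $\sum_\ell\Delta_\ell\le1$.

At an active level, $\beta_\ell\ge\kappa d^2u_\ell\ge\kappa/4$ and $1-\ell/q=s(d)+o(1)$. The bracket in (16) is thus at most $\Delta_\ell/(4\kappa)+o(1)$. The variance bound follows from $q\gamma/(4\kappa)=q\varphi_1\log r\sim\varphi_1\sigma^2L$. ∎

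Take $\omega=1$ and $u_0=\lfloor K/(1+\epsilon)\rfloor$, and let $\epsilon\to0$. This proves the sequential upper bound in Theorem 3.

### C.4 The population constant

Evaluate depth $n=\min(J,B)$. This introduces no bias when $J\le B$, and squared bias $O(1/B)$ otherwise. Apply Lemma 3 at depth $n$, with $u_0=\lceil\sqrt{\log n}\rceil$ and $\omega(s)=(s+\epsilon^2)^{-1/2}$. Then $L\sim\log n$.

Put $m=\mathbb E_\Pi\sqrt{s(d)}$. We have $\int_s^1\omega\le2(1-\sqrt s)$ and $1/\omega(s)\le\sqrt s+\epsilon$. The variance between pools is at most $\sigma^2=o(L/u_0)$. For large $n$, one pool therefore has expected cost and total variance at most
$$
c(m)=4u_0(1-m+\epsilon),\qquad V(m)=\varphi_1\sigma^2L(m+3\epsilon)/u_0.
$$
The arithmetic–geometric mean inequality gives $c(m)V(m)\le(1+4\epsilon)^2\varphi_1\sigma^2L$.

To estimate $m$, use a pilot of $\lceil L\rceil$ pools with $\lceil n/L^2\rceil$ columns each. It costs $o(B)$ calls. Each observed gap $\hat d$ satisfies $\sqrt n|\hat d-d|\le L^2$ with probability at least $1-L^{-2}$. On that event, $|s(\hat d)-s(d)|\le2\log(1+L^2)/L$. The pilot average $\hat m$ of $\sqrt{s(\hat d)}$ thus satisfies $\hat m-m\to0$ in probability, uniformly in $\Pi$.

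Average the design over $\lfloor(1-\epsilon)B/c(\hat m)\rfloor$ new pools. The ratio $c(\hat m)/c(m)$ is bounded above and below and tends to one in probability. For large $n$, the expected total cost is therefore at most $B$, and the variance is at most
$$
\frac{(1+o(1))\,c(m)V(m)}{(1-\epsilon)B}.
$$
The pilot is independent of the new pools, so the average is unbiased for $\mathbb E_\Pi\Theta^{(n)}$. Letting $\epsilon\to0$ completes Theorem 4. ∎

### C.5 The preplanned constant

Here we use closely spaced levels that share their columns. Fix a real $r\in(1,2)$ and put
$$
L=\log(J/K),\qquad A^2=2r^3\log L,\qquad a_\ell=K^{-1/2}r^{-\ell},\qquad n_\ell=\lceil A^2/a_\ell^2\rceil.
$$
Let $q$ be least with $a_q^{-2}\ge J$. In the pair formula for $\Psi_a$, let $\chi$ rise linearly from $0$ at $1$ to $1$ at $r$. Define $D_\ell$ on the first $n_\ell$ columns of one stream, averaging over all cyclic windows of $n_{\ell-1}$ columns.

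Put $\lambda=1/(rA^2L)$ and $p_\ell=\lambda Ka_\ell^2$. Draw one uniform variable, and let $I_\ell$ indicate that it is at most $p_\ell$. Use $\sum_{\ell=1}^qI_\ell D_\ell/p_\ell$ as the middle part of (2). Keep the independent end terms, with $u_0=K$ and $k=\lceil A\rceil$. They use $o(K)$ columns and have variance $o(L/K)$. The design is preplanned, and its expectation telescopes as in Theorem 1.

Since $1-r^{-2}\le2\log r$, the middle part uses
$$
p_1n_0+\sum_{\ell=1}^qp_\ell(n_\ell-n_{\ell-1})\le\lambda KA^2(L+O(1))=K/r+o(K)
$$
expected columns. The budget therefore holds eventually.

Call a level *near* if $(1-1/r)a_\ell\le|d|\le8a_\ell$. There are $O(1)$ near levels. Equation (17) still holds, and $\Delta_\ell>0$ implies $|d|\le r^2a_\ell$. By Minkowski's inequality, the near levels contribute $L^2$ norm at most $(r^2+o(1))/(2\sqrt{\lambda K})$.

At any other level, each $\Psi$ term in $D_\ell$ equals one common linear form unless its standardized gap error $Z$ satisfies $|Z|>A/r$. On that event, it differs from this form by at most $Ca_\ell(1+|Z|/A)$. Hence
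$$
\mathbb ED_\ell^2\le Ca_\ell^2e^{-A^2/(2r^2)}=Ca_\ell^2L^{-r}.
$$
Because $\mathbb E[I_\ell I_{\ell'}]=r^{-|\ell-\ell'|}\sqrt{p_\ell p_{\ell'}}$, these levels together have second moment at most
$$
C\sum_{\ell\text{ not near}}\frac{\mathbb ED_\ell^2}{p_\ell}=O\Bigl(\frac{L^{1-r}}{\lambda K}\Bigr).
$$
It follows that
$$
\operatorname{Var}T\le\frac{r^4+o(1)}{4\lambda K}=(r^8+o(1))\,\frac{\sigma^2L\log L}{K}.
$$
Letting $r\downarrow1$ completes Theorem 3. ∎
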